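# Fusions of NP-Complete Description Logics Can Be NExpTime-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The fusion of two description logics offers the constructors of both, but on disjoint sets of roles. Baader, Lutz, Sturm, and Wolter showed that, for local logics with efficiently computable covering normal terms, reasoning without TBoxes in the fusion is at most one exponential harder than in the components. They expected that this increase can occur, but had no example.

We show that it occurs for two well-known logics. Concept satisfiability is NP-complete for S5 and for feature terms with agreements, where chains may be empty. We prove that it is NExpTime-complete in their fusion. Feature terms can be replaced by a finitely axiomatized normal bimodal logic. With empty chains, the fusion of the PSpace-complete logics $\mathcal{ALCF}$ and $\mathcal{ALC}^{-1}$ is also NExpTime-complete. The same method yields an exponential increase from PSpace and from every $k$-fold exponential time or space class. All results concern reasoning without TBoxes, with concepts written as strings.

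## 1. Introduction

Description logics (DLs) build descriptions of concepts from concept names and roles. Some DLs have functional roles, called *features*, and can compare chains of features. For example, the agreement $\mathsf{spouse}\ \mathsf{employer}\downarrow\mathsf{employer}$ describes the people who have the same employer as their spouse. Using the empty chain $\varepsilon$, the agreement $\mathsf{employer}\downarrow\varepsilon$ describes the self-employed. Other DLs have inverse roles. In the *fusion* of two such DLs one may write
$$\exists\mathsf{knows}^{-1}.(\mathsf{employer}\downarrow\varepsilon),$$
but a role that occurs in an agreement may not be inverted.

This separation of roles makes fusions well behaved. Baader, Lutz, Sturm, and Wolter (2002), henceforth BLSW, proved that decidability transfers to the fusion for a large class of *abstract description systems* (ADSs). For reasoning without TBoxes, they assume that the components are local and have covering normal terms. If these terms are computable in polynomial time, their Corollary 33 turns PSpace bounds for ABox consistency in the components into an ExpSpace bound for the fusion, and ExpTime bounds into a 2ExpTime bound.

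Is the additional exponential necessary? BLSW believed so, but left matching lower bounds open. Familiar examples suggest that the bound is at least far too pessimistic for natural logics. The fusion of two copies of the NP-complete logic S5 is only PSpace-complete, and so are the fusions of many PSpace-complete logics (Halpern & Moses, 1992; Spaan, 1993).

We show that the bound is attained by natural logics, and already by NP-complete ones. Our results are as follows.

(i) The fusion of feature terms with S5 is NExpTime-complete. So is the fusion of S5 with an NP-complete bimodal logic given by seven Sahlqvist axioms (Theorem 11). Since NP $\neq$ NExpTime, these increases are unconditional.

(ii) The fusion $\mathcal{ALCF}\otimes\mathcal{ALC}^{-1}$ is NExpTime-complete, although both components are PSpace-complete (Corollary 13).

(iii) Suppose the second component is given by a class of frames closed under disjoint unions, has converses of all its roles, and has an ABox consistency problem in NP. Then its fusion with feature terms is NP-complete if all its roles are functional, and NExpTime-complete otherwise (Corollary 14).

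(iv) Temporal extensions of feature terms attain both bounds of BLSW's Corollary 33 (Theorem 16). Artificial logics give the corresponding increase for all higher exponential classes (Corollary 18).

These results have three restrictions.

(a) They concern reasoning without TBoxes.

(b) The size of a concept is its length as a string. This is the usual measure, and the one under which the cited bounds for the components hold. It matters here because our proofs use the fusion to simulate the sharing of subconcepts.

(c) Chains in agreements may be empty. BLSW do not say whether their $\mathcal{ALCF}$ permits this. We need only agreements $f\downarrow\varepsilon$, which are the self restrictions $\exists f.\mathsf{Self}$ of later DLs. The bimodal logic in (i) has no agreements at all.

## 2. Description logics and their fusions

All our examples are given by classes of frames. We introduce this special case of ADSs and then collect the upper bounds.

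### 2.1 Syntax and semantics

**Definition 1 (Frame logics).** A *frame* for a set of roles consists of a nonempty domain and a binary relation on it for each role. A *frame logic* is given by a set of roles and a nonempty class of frames closed under isomorphisms and disjoint unions. Its *concepts* are built from concept names using $\neg$, $\sqcap$, $\sqcup$, and $\forall R.C$. An *interpretation* $\mathcal I$ is one of its frames, with domain $\Delta^{\mathcal I}$, together with a set $A^{\mathcal I}\subseteq\Delta^{\mathcal I}$ for each concept name $A$. The sets $C^{\mathcal I}$ are defined as usual.

A role is a *feature* if it is a partial function in all frames. For a possibly empty word $u$ of features, $e\cdot u$ is the result of applying them to $e$ from left to right. A frame logic may also provide *agreements* $u\downarrow v$. Such a concept holds at $e$ iff $e\cdot u$ and $e\cdot v$ are defined and equal.

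We use the standard abbreviations $\exists R.C$, $\to$, $\top$, and $\bot$, and write $\bigwedge$ and $\bigvee$ for iterated $\sqcap$ and $\sqcup$. For $u=f_1\cdots f_k$, the concept $\forall u.C$ stands for $\forall f_1.\cdots\forall f_k.C$, and similarly for $\exists u.C$.

An *ABox* is a finite set of concept assertions $o:C$ and role assertions $R(o,o')$. It is *consistent* if it holds in an interpretation that maps its individual names to distinct elements. Unless stated otherwise, all roles may occur in role assertions. A concept $C$ is *satisfiable* if $\{o:C\}$ is consistent.

**Definition 2 (Fusion).** Let $S_1,S_2$ be frame logics with disjoint sets of roles. Their *fusion* $S_1\otimes S_2$ has the roles and constructors of both, each constructor being applied to the roles of its own component. Its frames are those whose $S_i$-roles form an $S_i$-frame, for $i=1,2$.

In the terminology of BLSW, every frame logic is a local ADS with covering normal terms. Locality means closure under disjoint unions. The constructor $\forall R$ is its own covering normal term, and $\top$ covers the agreements.

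We use four standard frame logics:

- $\mathsf{FT}$, the logic of *feature terms* (Smolka, 1992; we omit atoms), has arbitrary partial functions as roles and provides agreements.
- $\mathcal{ALCF}$ extends $\mathsf{FT}$ by unrestricted roles (Hollunder & Nutt, 1990).
- $\mathcal{ALC}^{-1}$ has unrestricted roles and their inverses.
- $\mathsf{S5}$ has a single role, which is an equivalence relation.

### 2.2 Upper bounds

Suppose that all roles are features, and evaluate an ABox in an interpretation from the top down. Each occurrence of a subconcept is then evaluated at no more than one element. The evaluation compares elements and asks two kinds of questions: whether $e\in A^{\mathcal I}$, and what $e\cdot f$ is. The answer to the latter may be "undefined". We call the elements encountered, together with the values of the individual names and all answers, the *trace*. Each occurrence of an individual name or a feature contributes at most one element. This gives the following lemma.

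**Lemma 3.** *If all roles are features, the trace of an ABox of length $n$ has at most $n$ elements. The outcome of the evaluation is the same in every structure that agrees with the trace. In particular, it is unchanged by restricting the interpretation to the elements of the trace.*

The next proposition is essentially known. We include the arguments to cover ABoxes and empty chains.

**Proposition 4.** *Concept satisfiability and ABox consistency are NP-complete in $\mathsf{FT}$ and $\mathsf{S5}$. Concept satisfiability is PSpace-complete in $\mathcal{ALCF}$ and $\mathcal{ALC}^{-1}$.*

**Proof.** The lower bounds are inherited from propositional logic and from $\mathcal{ALC}$ (Schmidt-Schauß & Smolka, 1991). For $\mathsf{FT}$, use Lemma 3. For $\mathsf{S5}$, follow Ladner (1977): keep the individuals and, for each individual and each subconcept $\forall R.C$ false there, one witness. This restriction has quadratic size and preserves the truth values of all subconcepts. For $\mathcal{ALC}^{-1}$, see Tobies (2001).

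For $\mathcal{ALCF}$, treat the maximal subconcepts $\forall R.D$ with $R$ not a feature as concept names, and guess a successful trace. For each element $e$ and each such $\forall R.D$ recorded as false at $e$, recursively test
$$\neg D\sqcap\bigwedge\{D'\mid \forall R.D'\text{ is recorded as true at }e\}.$$
If the input is satisfiable, some guess passes all tests. Conversely, disjoint models of the tested concepts can be attached to the trace by $R$-edges to give a model of the input. The recursion has linear depth, and each call needs polynomial space. ❏

BLSW do not state a bound for components in NP. The following variant of their procedure supplies one. Its proof is in the appendix.

**Proposition 5.** *Let $S_1,S_2$ be local ADSs with covering normal terms computable in polynomial time. There is a nondeterministic exponential-time algorithm that, given an ABox $\Gamma$ of $S_1\otimes S_2$, outputs a list of ABoxes of $S_1$ and $S_2$ such that*

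1. *$\Gamma$ is consistent iff some run outputs only consistent ABoxes;*
2. *the nesting depth of non-Boolean constructors in the output is polynomial in the length of $\Gamma$.*

*In particular, if ABox consistency is in NP for both components, then it is in NExpTime for their fusion.*

## 3. Simulating shared subconcepts

By Lemma 3, a feature term can constrain only linearly many elements. We now show that a fusion can impose a constraint on exponentially many elements while mentioning it only once. This requires one property of each component.

**Definition 6.** Let $S$ be a frame logic.

1. Suppose $S$ has features $a$ and $b$. A *loop concept* is a fixed concept $\mathsf{Loop}$, without concept names other than inside $\top$, that holds in some one-element frame of $S$ and such that $e\in\mathsf{Loop}^{\mathcal I}$ always implies $e\cdot a=e\cdot b=e$.
2. $S$ is *forking* if it has roles $R$ and $R^-$, possibly equal, that are converse to each other in all frames, and in some frame two distinct elements have a common $R$-successor.

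For example, $(a\downarrow\varepsilon)\sqcap(b\downarrow\varepsilon)$ is a loop concept of $\mathsf{FT}$. Both $\mathsf{S5}$ and $\mathcal{ALC}^{-1}$ are forking. So is $\mathsf{S5}$ restricted to equivalence classes of size two.

Write $u\preceq w$ if the word $u$ is a subsequence of $w$, not necessarily a contiguous one. For $w\in\{a,b\}^*$, put
$$\mathsf{All}_w(C):=\bigwedge_{u\preceq w}\forall u.C .$$
This concept can be exponentially long. For $f\in\{a,b\}$, we have
$$\mathsf{All}_{fw}(C)\equiv \mathsf{All}_w(C)\sqcap\forall f.\mathsf{All}_w(C).\tag{1}$$

For the rest of this section, let $S_1$ have a loop concept and let $S_2$ be forking. Fix a new concept name $Z$. In $S_1\otimes S_2$, define
$$\Box C:=\forall R.\forall R^-.C,\qquad \mathsf{Hub}:=\neg Z\sqcap\exists R.\exists R^-.\mathsf{Loop},$$
$$[\varepsilon]C:=C,\qquad [fw]C:=\mathsf{Hub}\sqcap\forall f.\mathsf{Hub}\sqcap\Box\,\forall f.\Box\,(Z\sqcup[w]C).$$
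The length of $[w]C$ is $|C|+O(|w|)$.

**Theorem 7.** *Let $D$ be an $S_1$-concept not containing $Z$. Let $D'$ result from $D$ by replacing an occurrence of $\mathsf{All}_w(C)$ that is not in the scope of a negation by $[w]C$. Then $D$ is satisfiable in $S_1$ iff $D'$ is satisfiable in $S_1\otimes S_2$.*

The idea is that the prefix $\Box\,\forall f.\Box$ can be traversed in two ways. One can stay in place at both boxes and make an ordinary $f$-step. Alternatively, one can move to an element with an $f$-loop, spend the $f$-step there, and return. A single occurrence of a subconcept thus does the work of both occurrences in (1).

Write $e\,E\,e'$ if $e$ and $e'$ have a common $R$-successor. Then $\Box$ is the value restriction for $E$. The relation $E$ is symmetric, and $e\,E\,e'$ implies $e\,E\,e$.

**Lemma 8.** *In every interpretation $\mathcal J$ of $S_1\otimes S_2$, we have $([w]C)^{\mathcal J}\subseteq\mathsf{All}_w(C)^{\mathcal J}$.*

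**Proof.** By (1) and induction on $w$, it suffices to show that $[fw]C$ implies $[w]C\sqcap\forall f.[w]C$. Let $e$ satisfy $[fw]C$. Since $e$ satisfies $\mathsf{Hub}$, it is not in $Z^{\mathcal J}$, and there is a $p$ with $e\,E\,p$ and $p\cdot f=p$. The path
$$e\;E\;p\xrightarrow{\,f\,}p\;E\;e$$
shows that $e$ satisfies $[w]C$.

Suppose that $e'=e\cdot f$ is defined. Then $e'$ also satisfies $\mathsf{Hub}$. Hence $e'\notin Z^{\mathcal J}$, and we have $e\,E\,e$ and $e'\,E\,e'$. The path
$$e\;E\;e\xrightarrow{\,f\,}e'\;E\;e'$$
shows that $e'$ satisfies $[w]C$. ❏

**Lemma 9.** *For every interpretation $\mathcal I$ of $S_1$, there is an interpretation $\mathcal J$ of $S_1\otimes S_2$ such that*

1. *the $S_1$-frame of $\mathcal J$ is a disjoint union with the frame of $\mathcal I$ as a summand, and $A^{\mathcal J}=A^{\mathcal I}$ for all concept names $A\neq Z$;*
2. *$\mathsf{All}_w(C)^{\mathcal I}\subseteq([w]C)^{\mathcal J}$ for all $w$ and all $S_1$-concepts $C$ not containing $Z$.*

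**Proof.** Take an $S_2$-frame with domain $W$ in which distinct elements $p_0,p_1$ have a common $R$-successor. Put $\Delta^{\mathcal J}:=\Delta^{\mathcal I}\times W$, and identify $e\in\Delta^{\mathcal I}$ with $(e,p_0)$. Let $Z^{\mathcal J}:=\Delta^{\mathcal J}\setminus\Delta^{\mathcal I}$, and interpret the other concept names as in $\mathcal I$.

For the $S_2$-roles, put a copy of the chosen frame on each set $\{e\}\times W$. For the $S_1$-roles, keep the frame of $\mathcal I$ on $\Delta^{\mathcal I}$, and put a one-element frame satisfying $\mathsf{Loop}$ on each remaining element. Both frames are admissible by closure under disjoint unions. The first claim holds by construction.

We prove the second claim by induction on $w$. For $w=\varepsilon$, it follows from the first. Now let $e\in\mathsf{All}_{fw}(C)^{\mathcal I}$. By (1) and the induction hypothesis, $[w]C$ holds at $e$, and also at $e\cdot f$ if this is defined. Every $e'\in\Delta^{\mathcal I}$ satisfies $\mathsf{Hub}$, with witness $(e',p_1)$. Thus $e$ satisfies the first two conjuncts of $[fw]C$.

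For the third conjunct, consider a path $e\;E\;p\xrightarrow{\,f\,}p'\;E\;q$. If $p=e$, then $q\in\{e\cdot f\}\times W$. Otherwise $p'=p$, and so $q\in\{e\}\times W$. In both cases, $q\in Z^{\mathcal J}$ or $q\in\{e,e\cdot f\}$. Hence $q$ satisfies $Z\sqcup[w]C$. ❏

**Proof of Theorem 7.** The constructors $\sqcap$, $\sqcup$, and $\forall$ are monotone. By Lemma 8, a model of $D'$ is therefore a model of $D$, and remains one when the $S_2$-roles are dropped. Conversely, given $\mathcal I$, take $\mathcal J$ from Lemma 9. The $S_1$-roles do not lead out of $\Delta^{\mathcal I}$, and $S_1$-concepts without $Z$ keep their truth values there. Induction on the context of the replaced occurrence gives $D^{\mathcal I}\subseteq D'^{\mathcal J}$. ❏

## 4. From NP to NExpTime

### 4.1 The main result

We treat feature terms together with a normal modal logic whose frames have the required agreements built in. Define the words
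$$d:=a,\qquad x:=ba,\qquad y:=bba,$$
and the set of pairs
$$\mathit{Eq}:=\{(xy,\,yx),\ (xd,\,dxx),\ (yd,\,dyy)\}.$$
Intuitively, $x$ and $y$ increment the two coordinates of a point, and $d$ doubles both.

**Definition 10.** The frame logic $\mathsf G$ has the two features $a,b$ and no agreements. Its frames are those that satisfy the following conditions for all $e$.

- If $f\in\{a,b\}$ and both $e\cdot bbb$ and $e\cdot f$ are defined, then $e\cdot f=e$.
- If $(u,v)\in\mathit{Eq}$ and all of $e\cdot bb$, $e\cdot u$, $e\cdot v$ are defined, then $e\cdot u=e\cdot v$.

This class of frames is defined by the seven Sahlqvist axioms
$$\exists f.A\to\forall f.A,\qquad (\exists bbb.\top\sqcap A)\to\forall f.A,\qquad(\exists bb.\top\sqcap\exists u.A)\to\forall v.A,$$
where $f\in\{a,b\}$ and $(u,v)\in\mathit{Eq}$. By Sahlqvist's completeness theorem (see Blackburn, de Rijke, & Venema, 2001), they axiomatize $\mathsf G$ as a normal modal logic. Together with the S5 axioms, they axiomatize $\mathsf G\otimes\mathsf{S5}$. Our results thus also apply to the axiomatic definition of fusion.

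The frames of $\mathsf G$ are closed under restriction to nonempty subsets, and the finite ones can be recognized in polynomial time. By Lemma 3, concept satisfiability and ABox consistency in $\mathsf G$ are NP-complete.

**Theorem 11.** *Let $S_1$ be $\mathsf{FT}$ or $\mathsf G$, and let $S_2$ be a forking frame logic. Then concept satisfiability in $S_1\otimes S_2$ is NExpTime-hard. If ABox consistency in $S_2$ is in NP, as it is for $\mathsf{S5}$, then concept satisfiability and ABox consistency in $S_1\otimes S_2$ are NExpTime-complete.*

The upper bound follows from Proposition 5. For the lower bound, we describe a grid of exponential size by an $S_1$-concept whose only long part has the form $\mathsf{All}_w(C)$. We then apply Theorem 7. This is possible for $\mathsf G$ as well, since $\exists bbb.\top\sqcap\exists a.\top$ is a loop concept of $\mathsf G$.

### 4.2 Describing a grid

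Put $\mathsf{Main}:=\exists bb.\top$ and
$$\mathsf{Grid}:=\exists d.\mathsf{Main}\sqcap\exists x.\mathsf{Main}\sqcap\exists y.\mathsf{Main}\sqcap\bigwedge_{(u,v)\in \mathit{Eq}}u\downarrow v.$$
In $\mathsf G$, read $u\downarrow v$ as $\exists u.\top\sqcap\exists v.\top$. In either logic, an element $e$ satisfying $\mathsf{Main}\sqcap\mathsf{Grid}$ has $e\cdot u=e\cdot v$ for all $(u,v)\in\mathit{Eq}$. For a concept $K$, put
$$\mathsf{Square}_n(K):=\mathsf{Main}\sqcap\mathsf{All}_{(dxy)^n}\big(\mathsf{Main}\to(\mathsf{Grid}\sqcap K)\big).$$

**Lemma 12.** *Let $r$ satisfy $\mathsf{Square}_n(K)$. Put $g(0,0,0):=r$ and*
$$g(k+1,\,2i+\alpha,\,2j+\beta):=g(k,i,j)\cdot dx^\alpha y^\beta\qquad(\alpha,\beta\in\{0,1\}).$$
*Then the following hold for all $k\le n$ and $i,j<2^k$.*

1. *$g(k,i,j)$ is defined and satisfies $\mathsf{Main}\sqcap\mathsf{Grid}\sqcap K$.*
2. *If $i+1<2^k$, then $g(k,i,j)\cdot x=g(k,i+1,j)$. If $j+1<2^k$, then $g(k,i,j)\cdot y=g(k,i,j+1)$.*

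**Proof.** Suppose that $u\preceq(dxy)^n$ and $r\cdot u$ satisfies $\mathsf{Main}$. Then $r\cdot u$ satisfies $\mathsf{Grid}\sqcap K$. Hence $r\cdot ud$, $r\cdot ux$, and $r\cdot uy$ are defined and satisfy $\mathsf{Main}$. The steps $d,x,y$ leading from $r$ to $g(k,i,j)$ form a subsequence of $(dxy)^n$. The first claim follows by induction on the number of steps.

The second claim is vacuous for $k=0$. Assume it for some $k<n$, and let $e=g(k,i,j)$. We must determine the $x$- and $y$-successors of $e\cdot d$, $e\cdot dx$, $e\cdot dy$, and $e\cdot dxy$. The definition of $g$ covers both successors of $e\cdot d$ and the $y$-successor of $e\cdot dx$. By the first claim, the equations in $\mathit{Eq}$ hold at $e$, $e\cdot d$, $e\cdot dx$, and $e\cdot dy$. They give the other five successors:
$$\begin{aligned}
(e\cdot dy)\cdot x&=e\cdot dxy,\\
(e\cdot dx)\cdot x&=(e\cdot x)\cdot d,\\
(e\cdot dxy)\cdot x&=e\cdot dxxy=(e\cdot x)\cdot dy,\\
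(e\cdot dy)\cdot y&=(e\cdot y)\cdot d,\\
(e\cdot dxy)\cdot y&=e\cdot dyxy=e\cdot dyyx=(e\cdot y)\cdot dx.
\end{aligned}$$
The second and third lines are needed only if $2i+2<2^{k+1}$. In that case, $e\cdot x=g(k,i+1,j)$ by the induction hypothesis. Likewise, the last two lines are needed only if $j+1<2^k$, and then $e\cdot y=g(k,i,j+1)$. In each case, the right-hand side is the required value of $g$. ❏

Models will be built on the following *standard frame* $\mathfrak G$ with domain $\mathbb N^3\times\{0,1,2\}$. For $p=(k,i,j)$, the feature $b$ maps $(p,0)$ to $(p,1)$ and $(p,1)$ to $(p,2)$, and is undefined on $(p,2)$. Identifying $(p,0)$ with $p$, we put
$$(p,0)\cdot a:=(k+1,2i,2j),\quad (p,1)\cdot a:=(k,i+1,j),\quad (p,2)\cdot a:=(k,i,j+1).$$
The elements satisfying $\mathsf{Main}$ are exactly those of $\mathbb N^3$. The words $d,x,y$ act on them as intended, so they all satisfy $\mathsf{Grid}$ and the equations in $\mathit{Eq}$. Since $bbb$ is nowhere defined, $\mathfrak G$ is a frame of $\mathsf G$ as well as of $\mathsf{FT}$.

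### 4.3 The reduction

We use the following NExpTime-complete tiling problem (Fürer, 1984; van Emde Boas, 1997). The input consists of a finite set $T$, relations $H,V\subseteq T\times T$, and a nonempty word $t_0\cdots t_{n-1}$ over $T$. The question is whether there is a map $\tau:\{0,\dots,2^n-1\}^2\to T$ such that

- $\tau(i,0)=t_i$ for $i<n$;
- $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ whenever the positions involved lie in the square.

**Proof of Theorem 11.** We use a concept name $A_t$ for each $t\in T$. Two further names $X$ and $Y$ mark the positions outside the last column and the last row, respectively. Let $K$ be the conjunction of the following concepts:

- (K1) $\forall d.(X\sqcap Y)$, $\quad X\to(\forall y.X\sqcap\forall dx.X)$, $\quad Y\to(\forall x.Y\sqcap\forall dy.Y)$;
- (K2) $\neg(A_t\sqcap A_{t'})$, for $t\ne t'$;
- (K3) $(A_t\sqcap X)\to\forall x.\bigvee_{(t,t')\in H}A_{t'}$ and $(A_t\sqcap Y)\to\forall y.\bigvee_{(t,t')\in V}A_{t'}$, for $t\in T$.

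Put
$$D:=\mathsf{Square}_n(K)\sqcap\bigwedge_{i<n}\forall d^nx^i.A_{t_i}.$$
The concept $D'$ of Theorem 7 can be computed from the tiling instance in polynomial time. It therefore suffices to show that $D$ is satisfiable in $S_1$ iff a tiling exists.

Suppose that $r$ satisfies $D$, and take $g$ from Lemma 12. We first show by induction on $k$ that $g(k,i,j)$ satisfies $X$ if $i+1<2^k$. This is vacuous for $k=0$. Let $e=g(k,i,j)$ with $k<n$. By (K1), $X$ holds at $e\cdot d$, and hence at $e\cdot dy$. If $2i+2<2^{k+1}$, then $X$ holds at $e$ by the induction hypothesis. It then holds at $e\cdot dx$ and $e\cdot dxy$ as well. The same argument, using $e\cdot dyx=e\cdot dxy$, shows that $g(k,i,j)$ satisfies $Y$ if $j+1<2^k$.

For $i<n$, the element $g(n,i,0)=r\cdot d^nx^i$ satisfies $A_{t_i}$. By (K3) and induction on $i+j$, every $g(n,i,j)$ satisfies some $A_t$. By (K2), this $t$ is unique. Call it $\tau(i,j)$. Then (K3) and Lemma 12 show that $\tau$ is a tiling.

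Conversely, let $\tau$ be a tiling. On $\mathfrak G$, put
$$X^{\mathcal I}:=\{(k,i,j)\mid i\ne2^k-1\},\qquad Y^{\mathcal I}:=\{(k,i,j)\mid j\ne2^k-1\},$$
$$A_t^{\mathcal I}:=\{(n,i,j)\mid i,j<2^n,\ \tau(i,j)=t\}.$$
The concepts (K1) hold throughout $\mathbb N^3$, because $2^{k+1}-1$ is odd and equals $2i+1$ only if $i=2^k-1$. The concepts (K2) and (K3) hold because $\tau$ is a tiling. Thus $\mathsf{Main}\to(\mathsf{Grid}\sqcap K)$ holds everywhere, and $(0,0,0)$ satisfies $D$. ❏

### 4.4 Consequences

The first consequence concerns the combination from the introduction. Inverse roles make $\mathcal{ALCF}$ NExpTime-hard even if they are never applied to features.

**Corollary 13.** *If empty chains are allowed, concept satisfiability and ABox consistency in $\mathcal{ALCF}\otimes\mathcal{ALC}^{-1}$ are NExpTime-complete.*

**Proof.** This logic contains $\mathsf{FT}\otimes\mathcal{ALC}^{-1}$, so Theorem 11 gives hardness. For the upper bound, move the unrestricted roles of $\mathcal{ALCF}$ to the second component, and apply Proposition 5 to $\mathsf{FT}\otimes\mathcal{ALC}^{-1}$. The resulting $\mathsf{FT}$-ABoxes are checked using Proposition 4.

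A consistent $\mathcal{ALC}^{-1}$-ABox of length $s$ and depth $m$ has a model with at most $s^{m+2}$ elements. Indeed, the usual unravelling attaches to each individual a tree of height at most $m$ and outdegree at most $s$. Here $s$ is exponential and $m$ is polynomial in the input length. Such a model can thus be guessed and checked in exponential time. ❏

For second components with converse roles, forking is exactly what causes the increase.

**Corollary 14.** *Let $S$ be a frame logic in which every role has a converse and may occur in role assertions. Suppose that ABox consistency in $S$ is in NP. Then concept satisfiability in $\mathsf{FT}\otimes S$ is NP-complete if all roles of $S$ are features, and NExpTime-complete otherwise.*

**Proof.** If some role is not a feature, its converse shows that $S$ is forking, and Theorem 11 applies.

Otherwise, Lemma 3 applies to the fusion. Guess a successful trace, and form an $S$-ABox with one individual for each of its elements. For the roles $R$ of $S$, record an answer $e\cdot R=e'$ by $R(e,e')$, and an answer "undefined" by $e:\forall R.\bot$. Accept if this ABox is consistent. A trace taken from a model passes this test. Conversely, a model of the ABox keeps the individuals distinct. Interpreting the concept names and the features of $\mathsf{FT}$ as recorded then gives an interpretation that agrees with the trace. ❏

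## 5. Higher complexity classes

Theorem 7 makes no assumption about the complexity of $S_1$. We first use it to match the two bounds stated by BLSW, and then to treat higher classes.

### 5.1 Temporal feature terms

We add time to feature terms. Features are rigid, whereas concept names may change their extension.

**Definition 15.** Let $\ell\in\{1,2\}$. A *time frame* is a nonempty set with total functions $N_1,\dots,N_\ell$ and the reflexive-transitive closure $N^*$ of their union. In the *product* of a frame for the features $a,b$ with a time frame, $a$ and $b$ act on the first coordinate and the temporal roles act on the second. The frames of $\mathsf{TFT}_\ell$ are the disjoint unions of such products, up to isomorphism. This logic has agreements over $a,b$, and its ABoxes have no role assertions.

Thus $\mathsf{TFT}_1$ is linear temporal logic with "next" and "always" over feature terms, and $\mathsf{TFT}_2$ is a branching-time variant.

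**Theorem 16.** *ABox consistency is in PSpace for $\mathsf{TFT}_1$ and in ExpTime for $\mathsf{TFT}_2$. Concept satisfiability and ABox consistency are ExpSpace-complete in $\mathsf{TFT}_1\otimes\mathsf{S5}$ and 2ExpTime-complete in $\mathsf{TFT}_2\otimes\mathsf{S5}$.*

**Proof.** We start with the upper bounds. Without role assertions, the individuals can be treated separately. It therefore suffices to decide whether a concept $C$ is satisfiable in a product.

For an element $e$ of the first factor, define a translation $\mathit{tr}_e$ into the language of time frames. It maps a concept name $A$ to a new name $A_e$, and an agreement to its truth value at $e$. For $f\in\{a,b\}$, it maps $\forall f.D$ to $\mathit{tr}_{e\cdot f}(D)$ if $e\cdot f$ is defined, and to $\top$ otherwise. It commutes with the Boolean and temporal constructors. If $A_e$ is interpreted as the set of times $t$ at which $(e,t)$ satisfies $A$, then $(e,t)$ satisfies $C$ iff $t$ satisfies $\mathit{tr}_e(C)$.

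Computing $\mathit{tr}_e(C)$ visits at most $|C|$ elements of the first factor. We can thus guess a first factor of this size and test the translation for satisfiability over time frames. This test is in PSpace for $\ell=1$ (Sistla & Clarke, 1985). For $\ell=2$, it is in ExpTime by the bound for deterministic PDL (Ben-Ari, Halpern, & Pnueli, 1982). BLSW's Corollary 33 now gives the upper bounds for the fusions.

For the lower bounds, fix a Turing machine $M$. If $\ell=1$, it is deterministic and accepts an ExpSpace-hard language. If $\ell=2$, it is alternating and accepts a 2ExpTime-hard language (Chandra, Kozen, & Stockmeyer, 1981). By padding, we may assume that on inputs of length $n\ge2$ the head stays on cells $1,\dots,2^n-2$. We also assume that all computations halt and that each configuration has $\ell$ numbered successors. A halting configuration is its own successor. For $\ell=1$, all non-halting states count as universal.

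Write a configuration as a sequence $c_0c_1\cdots$ over a finite alphabet in which the scanned cell also carries the state. Let $\flat$ be the blank. There are functions $\delta_h$ such that the $h$-th successor has the symbol $\delta_h(c_i,c_{i+1},c_{i+2})$ in cell $i+1$.

We use a concept name $A_\alpha$ for each symbol $\alpha$, a name $P$ for acceptance, and a name $B$ for the initially blank part of the tape. Let $K$ be the conjunction of the following concepts, for all $\alpha,\beta,\gamma$ and $h$:

- (M1) $(A_\alpha\sqcap\forall x.A_\beta\sqcap\forall xx.A_\gamma)\to\forall N_h.\forall x.A_{\delta_h(\alpha,\beta,\gamma)}$;
- (M2) $P\to\forall x.P$ and $\neg P\to\forall x.\neg P$;
- (M3) $(P\sqcap A_\alpha)\to F_\alpha$ if $\alpha$ carries a universal, existential, or rejecting state, where $F_\alpha$ is $\bigwedge_h\forall N_h.P$, $\bigvee_h\forall N_h.P$, or $\bot$, respectively;
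- (M4) $B\to(A_\flat\sqcap\forall x.B)$.

For an initial configuration $\flat\,c_1\cdots c_n\,\flat\flat\cdots$, let $D$ be
$$\forall d^n.\Big(P\sqcap\bigwedge_{1\le i\le n}\forall x^i.A_{c_i}\sqcap\forall x^{n+1}.B\Big)\ \sqcap\ \forall N^*.\big(\mathsf{Square}_n(K)\sqcap\forall d^n.A_\flat\sqcap\forall(dx)^n.A_\flat\big).$$
The loop concept of $\mathsf{FT}$ is also one of $\mathsf{TFT}_\ell$. By Theorem 7, it suffices to show that $D$ is satisfiable iff $M$ accepts. For $s\in\{1,\dots,\ell\}^*$, let $c^s$ be the configuration reached by the choices $s$.

Suppose that $(r,t)$ satisfies $D$, and let $t_s$ be the time reached from $t$ along $s$. The proof of Lemma 12 applies unchanged at each $(r,t_s)$. It yields a row of elements $g(n,i,0)=(e_i,t_s)$, for $i<2^n$. Since features are rigid, $e_i$ does not depend on $s$. Moreover, $e_0=r\cdot d^n$ and $e_{2^n-1}=r\cdot(dx)^n$.

By induction on $s$, the element $(e_i,t_s)$ satisfies $A_\alpha$ for $\alpha=c^s_i$. For the two outer cells, this is stated in $D$. For the inner cells, it follows from the first conjunct of $D$ and (M4) if $s=\varepsilon$, and from (M1) otherwise.

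By (M2), $P$ holds on all of the row at time $t_s$ or on none of it. If it holds, then $M$ accepts from $c^s$. This follows from (M3) by induction on the maximal number of steps from $c^s$ to a halting configuration. Since $P$ holds on the initial row, $M$ accepts the input.

Conversely, suppose that $M$ accepts. Take the product of $\mathfrak G$ with the time frame $\{1,\dots,\ell\}^*$, where $N_h$ appends $h$. Let $((k,i,j),s)$ satisfy $A_\alpha$ iff $c^s_i=\alpha$, satisfy $P$ iff $M$ accepts from $c^s$, and satisfy $B$ iff $s=\varepsilon$ and $i>n$. Then (M1)–(M4) hold at all elements satisfying $\mathsf{Main}$, and $((0,0,0),\varepsilon)$ satisfies $D$. ❏

### 5.2 Arbitrary languages

With artificial frame conditions, any language can be encoded so that the component depends on it only for words of logarithmic length, while the fusion is as hard as the language itself.

**Theorem 17.** *For every $L\subseteq\{0,1\}^*$, there is a frame logic $S_L$ with six features and no agreements such that the following hold.*

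1. *ABox consistency in $S_L$ is decided by a nondeterministic polynomial-time algorithm with oracle $L$. On inputs of length $n$, it asks only about words of length less than $\log_2 n$, and it rejects on any negative answer.*
2. *For every forking $S$, the language $L$ reduces in polynomial time to concept satisfiability in $S_L\otimes S$.*

**Proof.** The features are $a,b,m,s_0,s_1,s_\#$. For $z=z_1\cdots z_k\in\{0,1\}^*$, put $\hat z:=s_{z_1}\cdots s_{z_k}s_\#$. The frames are those that satisfy the following conditions for all $e$ and $z$.

- If $f\in\{a,b\}$ and both $e\cdot m$ and $e\cdot f$ are defined, then $e\cdot f=e$.
- If $e\cdot\hat z$ is defined and more than $2^{|z|}$ elements are reachable from $e$ by words in $\{a,b\}^*$, then $z\in L$.

This class is closed under disjoint unions and under restriction to nonempty subsets. By Lemma 3, it suffices to guess a model with at most $n$ elements. The second condition must then be checked only for the fewer than $2n$ words $z$ with $2^{|z|}<n$. This proves the first claim.

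For the second claim, note that $\exists m.\top\sqcap\exists a.\top\sqcap\exists b.\top$ is a loop concept. Given $z$ of length $k$, let $K$ be the conjunction, for $0\le i\le k$, of
$$B_i\to\big(\exists a.(B_{i+1}\sqcap P_i)\sqcap\exists b.(B_{i+1}\sqcap Q_i)\big),$$
$$P_i\to(\neg Q_i\sqcap\forall a.P_i\sqcap\forall b.P_i),\qquad Q_i\to(\forall a.Q_i\sqcap\forall b.Q_i).$$
Put $D:=\exists\hat z.\top\sqcap B_0\sqcap\mathsf{All}_{(ab)^{k+1}}(K)$.

Suppose that $r$ satisfies $D$. Every word over $\{a,b\}$ of length at most $k+1$ is a subsequence of $(ab)^{k+1}$. Hence $r\cdot f_0\cdots f_k$ is defined for all $f_0,\dots,f_k\in\{a,b\}$. It satisfies $P_i\sqcap\neg Q_i$ if $f_i=a$, and $Q_i$ if $f_i=b$. These $2^{k+1}$ elements are therefore distinct, and so $z\in L$.

Conversely, let $z\in L$. Take the complete binary $a,b$-tree of height $k+1$, and attach to its root a new path labelled $\hat z$. From an element of this path other than the root, only the element itself is reachable by words in $\{a,b\}^*$. The result is thus a frame of $S_L$. Let $B_i$ hold on level $i$ of the tree. At the node $f_0\cdots f_j$ with $j\ge i$, let $P_i$ hold if $f_i=a$, and $Q_i$ if $f_i=b$. Then the root satisfies $D$. Theorem 7 completes the proof. ❏

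**Corollary 18.** *For every $k\ge1$, there is a frame logic with ABox consistency in $k$-ExpTime whose fusion with $\mathsf{S5}$ has a $(k+1)$-ExpTime-complete concept satisfiability problem. The same holds with NExpTime or ExpSpace in place of ExpTime.*

**Proof.** Let $\exp_k$ be the $k$-fold iterate of $n\mapsto2^n$. By padding, choose $L$ hard for the higher class and accepted within the corresponding resource bound $\exp_{k+1}(n)$. The queries in Theorem 17 then need resources at most $\exp_k(n)$ each. Only positive answers have to be verified, so this also works for nondeterministic time. Theorem 17 gives hardness of the fusion, and Proposition 5 gives membership. ❏

## 6. Conclusion

The exponential increase in BLSW's transfer result for reasoning without TBoxes cannot be avoided. This remains true if one component is S5 and the other is a finitely axiomatized normal modal logic with models of linear size.

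The closest earlier lower bound is due to Lutz (1999), who showed that acyclic TBoxes raise the complexity of $\mathcal{ALCF}$ to NExpTime. The observation that sharing subconcepts is costly in the presence of agreements is his, as is the idea of linking the leaves of a tree into a grid. Lemma 12 is a variant of this construction that uses three fixed equations, two of them instances of the Baumslag–Solitar relation $xd=dxx$. The use of self-loops to let one sequence of roles stand for its subsequences appears in the work of Bednarczyk and Rudolph (2022) on conjunctive queries. There, the loops lie on the elements of the tree themselves, which is impossible for functional roles. The new step in Theorem 7 is to put the loops on separate elements, and to let the other component provide the way there and back.

Spaan (1993; see also Hemaspaandra, 1994) transfers upper bounds to fusions of modal logics under additional assumptions. Our examples show that, for components with several modalities, locality and normality alone do not suffice. Increases caused by nominals are also known, for example from ExpTime to NExpTime for $\mathcal{ALCQ}^{-1}$ (Tobies, 2001). Logics with nominals are not local, however, so the bounds of BLSW do not apply to them.

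Our method depends on writing concepts as strings. If they are given as directed acyclic graphs, then (1) and the proof of Theorem 11 show that $\mathsf{FT}$ and $\mathsf G$ are NExpTime-hard on their own. Since TBoxes also provide sharing, our examples give no matching lower bound for BLSW's Corollary 21 on reasoning with TBoxes. In particular, we leave open whether the increase from NP to NExpTime can occur in that setting.

## Appendix A. Proof of Proposition 5

We first recall the criterion of BLSW. Let $\Gamma$ be an ABox of $S_1\otimes S_2$, and let $j\in\{1,2\}$.

The map $\mathit{sur}_j$ replaces each maximal subconcept headed by a non-Boolean constructor of the other component by a new concept name, its *surrogate*. The set $\mathit{sub}^j(\Gamma)$ consists of the concept names of $\Gamma$ and all subconcepts of the concepts so replaced. A *$j$-type* is a conjunction containing each member of $\mathit{sub}^j(\Gamma)$ either positively or negated. Let $\Sigma_j$ be the set of $j$-types that are satisfiable in the fusion.

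Let $c_j(\cdot)$ be the conjunction of the covering normal terms for the non-Boolean $S_j$-constructors in $\Gamma$. The operation $c_j$ is monotone and maps the whole domain to itself. Let $m_j$ be the nesting depth of these constructors in $\Gamma$. For a set $\Sigma$ of types, put
$$\Pi_j(\Sigma):=\bigwedge_{0\le k\le m_j}c_j^{\,k}\big(\mathit{sur}_j(\textstyle\bigvee\Sigma)\big).$$
Suppose that a type $t_o\in\Sigma$ has been chosen for each individual $o$ of $\Gamma$. Let $\Gamma_j(\Sigma)$ consist of

- the role assertions of $\Gamma$ that belong to $S_j$;
- the assertions $o:\mathit{sur}_j(C)$, for $o:C$ in $\Gamma$;
- the assertions $o:\mathit{sur}_j(t_o)\sqcap\Pi_j(\Sigma)$.

Finally, let $\Theta_j(\Sigma)$ consist of the assertions $o_t:\mathit{sur}_j(t)\sqcap\Pi_j(\Sigma)$ for $t\in\Sigma$, where the $o_t$ are new individuals.

We use two results of BLSW.

- *Their Theorem 30, "if" direction.* Let $i\in\{1,2\}$. If there are types $t_o\in\Sigma_i$ such that $\Gamma_j(\Sigma_i)\cup\Theta_j(\Sigma_i)$ is consistent in $S_j$ for $j=1,2$, then $\Gamma$ is consistent. (They require the assertions $o:\mathit{sur}_j(C)$ for only one $j$.)
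- *Their Lemma 32.* If $\Gamma$ contains a non-Boolean constructor, then for some $i$ all $i$-types have smaller *alternation depth* than $\Gamma$. This is an easily computed natural number that is at most twice the length of $\Gamma$.

A nondeterministic algorithm can verify that types belong to $\Sigma_i$, but not that it has found all of them. The following claim shows that this is enough.

**Claim.** For either $i$, the ABox $\Gamma$ is consistent iff there are a set $\Sigma\subseteq\Sigma_i$ and types $t_o\in\Sigma$ such that $\Gamma_1(\Sigma)$ and $\Gamma_2(\Sigma)$ are consistent.

To prove the claim, take any interpretation of the fusion, and interpret each surrogate like the concept it replaces. Then $\mathit{sur}_j(\bigvee\Sigma_i)$ holds everywhere, and hence so does $\Pi_j(\Sigma_i)$. Applied to a model of $\Gamma$, this proves the "only if" direction with $\Sigma=\Sigma_i$. Applied to a disjoint union of models of the types in $\Sigma_i$, it shows that $\Theta_j(\Sigma_i)$ is always consistent.

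Now suppose that $\Sigma\subseteq\Sigma_i$ and that $\Gamma_j(\Sigma)$ is consistent for $j=1,2$. By monotonicity of $c_j$, so is $\Gamma_j(\Sigma_i)$. This ABox shares no individuals with $\Theta_j(\Sigma_i)$. By locality, their union is consistent. Theorem 30 of BLSW now shows that $\Gamma$ is consistent, which proves the claim.

The algorithm chooses $i$ according to their Lemma 32 and guesses a set $\Sigma$ of $i$-types, together with the types $t_o$. It outputs $\Gamma_1(\Sigma)$ and $\Gamma_2(\Sigma)$, and calls itself on $\{o:t\}$ for each $t\in\Sigma$. If $\Gamma$ has only Boolean constructors, then all types are satisfiable, so $i$ is arbitrary and the recursive calls are omitted. Correctness follows from the claim by induction on the alternation depth.

Let $n$ be the length of the original input. Each type encountered is a conjunction of at most $n$ of its subconcepts or their negations. Every call makes at most $2^n$ recursive calls, and the recursion has depth at most $2n$. There are thus $2^{O(n^2)}$ calls in total. In each of them, $c_j$ has polynomial length and $m_j\le n$. Consequently, $\Pi_j(\Sigma)$ has exponential length and polynomial depth, and so do the ABoxes in the output. ❏
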